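# Disagreement Probing: Escaping Saddle Points near the Bias Floor in Hybrid and Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid and federated training systems receive several gradients at each point and reduce them to one biased gradient, by mixing or by robust aggregation. We show that this reduction can make saddle points exponentially harder to escape. Let the objective on $\mathbb R^d$ be bounded below with a $\rho$-Lipschitz Hessian. We seek a point with small gradient and curvature at least $-\gamma$.

(i) If only a gradient with adversarial error at most $B$ is observed, the worst-case query complexity is $\exp(\Theta(d\rho^2B^2/\gamma^4))$, up to polynomial factors. This holds for $\gamma\gtrsim\sqrt{\rho B}$ and initial gap $\gtrsim\gamma^3/\rho^2$. The lower bound covers fixed-weight mixing and the standard class of robust aggregation rules.

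(ii) If each reply also specifies an ellipsoid of trace at most $B^2$ containing its error, a polynomial-time algorithm reaches gradient norm $O(B)$ and $\gamma=O(\sqrt{\rho B\log d})$. These accuracies are optimal up to a constant and a factor $\sqrt{\log d}$, respectively.

(iii) The disagreement among sources supplies such ellipsoids. For example, let a fraction $\alpha\le1/3$ of clients be arbitrarily faulty, and let the honest replies average to the true gradient with spread at most $\zeta$. Then $B=O(\sqrt\alpha\,\zeta)$, with no smoothness assumption on any client.

(iv) If the honest clients also have Lipschitz Hessians and provide Hessian–vector products, and the objective has a Lipschitz gradient, the factor $\sqrt{\log d}$ disappears and five vectors per client per round suffice.

## 1 Introduction

Learning systems deployed at the edge rarely see the gradient of the objective they care about. Cloud data are unrepresentative, the correct weights of client populations are unknown, and some clients are faulty. The usual response is to combine all available gradients into one vector.

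Kou et al. [1], for example, mix a centralized learning (CL) gradient with a federated learning (FL) gradient. They give a first-order bound with a bias floor, and argue that the two sources help each other to leave saddle points. Their escape bound presupposes a displacement along the unstable direction that already exceeds the bias and noise terms. This leaves a basic question open: *can biased sources find approximate local minima efficiently, at the accuracy that their bias permits?* There are three obstacles.

**First, the signal at a saddle lies far below the bias floor.** A random perturbation has relative overlap about $1/\sqrt d$ with the unstable direction. A bias that is harmless for first-order convergence can therefore erase that direction. Yin et al. [2] call this a saddle point attack. With gradient error $B$, their defense reaches curvature $-\tilde O(B^{2/5}d^{1/5})$, whereas their lower bound is of order $B^{1/2}$.

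**Second, robust aggregation can discard the signal.** The negative curvature may be carried by a small honest minority, which a robust rule is designed to ignore.

**Third, individual sources need not have useful curvature.** Two sources can have nearly equal gradients and very different Hessians. A faulty source need not be a function at all. Robustly averaging client Hessians therefore needs additional assumptions.

We address these obstacles with *disagreement probing*, which has three steps.

1. **Error certificates.** The server converts the disagreement among replies into an ellipsoid containing the error of their aggregate.
2. **Probing and halving.** Random finite differences in a subspace recover the Hessian there, except for the rows along which the ellipsoids are long. The server recurses on the worse half of the subspace.
3. **Symmetric completion.** The recovered rows form a block triangle, which determines the Hessian by symmetry.

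For objectives that are bounded below and have a Lipschitz Hessian, our contributions are as follows.

- With certified errors, we reach the first-order floor up to a constant and the curvature floor up to $\sqrt{\log d}$, in polynomial time (Theorems 2–4). This covers unknown mixtures and faulty clients under bounded gradient heterogeneity.
- Without certificates, we determine the exponent of the query complexity up to constants (Theorem 5). This settles the gap between the two bounds of [2].
- We prove an exponential separation between examining the sources and examining only their aggregate. It includes a setting in which cloud and clients succeed together with $O(d)$ queries, while neither is efficient alone (Corollary 6).
- For smooth clients with Hessian–vector products, we show that noise shaped by disagreement reaches the floor up to a constant (Theorem 7).

Section 2 discusses related works. Section 3 presents the method and its guarantees, and Section 4 concludes. All proofs are in the appendices. The paper contains no experiments.

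## 2 Related Works

### 2.1 Saddle Escape in Centralized Learning

Perturbed gradient methods escape strict saddles when gradients are exact or unbiased [3]. Daneshmand et al. [4] use the natural gradient noise instead, assuming that it correlates with negative curvature. Adversarial errors are more restrictive. The noisy power method of Hardt and Price [5] needs an error of order $1/\sqrt d$ along the target direction. Our certificates remove this requirement without assuming any correlation with curvature.

### 2.2 Optimization with Biased Gradients

The closest work is [2], described above. Jin et al. [6] use Gaussian smoothing to find approximate local minima from the gradient of a proxy function, with an error tolerance that shrinks as $1/\sqrt d$. They also prove a superpolynomial lower bound for errors in function values by hiding a random direction. Theorem 5 builds on both ideas and gives matching exponents for gradient errors. Shyam and Bullins [7] study the limits of biased derivative oracles for finding stationary points.

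### 2.3 Robust Federated Learning

Under bounded heterogeneity, the first-order floor $\Theta(\sqrt\alpha\,\zeta)$ is known [8], [9]. The second-order results known to us either lose a power of $d$ in accuracy [2] or assume more. They require identically distributed honest workers [10], closeness of local Hessians [11], or bounded covariance of sample Hessians [12]. Theorem 3 assumes only gradient heterogeneity of the clients.

Our recursion is inspired by the robust mean estimator of Lai, Rao and Vempala [13], which also halves the dimension along top eigenvectors. Here the retained subspace determines where the next *queries* are made. Hessian symmetry is what makes these new queries sufficient.

## 3 Methodology

Table 1 lists the notation. The letters $c,C$ denote positive absolute constants, and matrix norms are operator norms unless marked otherwise.

**Table 1. Key notation.**

| Symbol | Description |
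|---|---|
| $F:\mathbb R^d\to\mathbb R$ | Target objective |
| $\rho,\ \Delta$ | Hessian Lipschitz constant and initial gap |
| $B>0$ | Error level |
| $n,\ f,\ h=n-f$ | Numbers of all, faulty and honest clients |
| $\alpha=f/n,\ \zeta$ | Faulty fraction and gradient heterogeneity |
| $(\epsilon,\gamma)$-point | A point with $\lVert\nabla F\rVert\le\epsilon$ and $\nabla^2F\succeq-\gamma I$ |
| $J=1+\lfloor\log_2d\rfloor$ | Number of halving levels |
| $K=1+\lfloor55\Delta\gamma/\epsilon^2\rfloor$ | Iteration budget |

### 3.1 The Proposed Probing Mechanism

#### 3.1.1 Error Certificates

A *certified reply* at $x$ is a vector $g$ and a positive semidefinite matrix $Q$ such that

$$
(g-\nabla F(x))(g-\nabla F(x))^\top\preceq Q,\qquad \operatorname{tr}Q\le B^2. \tag{1}
$$

This implies $\|g-\nabla F(x)\|\le B$. The error may have its full size in any direction, and that direction may change at every query.

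#### 3.1.2 Probing and Halving

Fix $x$ and a failure probability $\delta$. Set $r=\sqrt{B/\rho}$ and $V_0=\mathbb R^d$. Let $P_j$ be the orthogonal projector onto $V_j$, and let $k_j=\dim V_j$.

At level $j=0,\dots,J-1$, draw $N_j=\lceil C(k_j+\log(4J/\delta))\rceil$ independent points $z_i$ uniformly from the sphere of radius $r$ in $V_j$. Query $x\pm z_i$ to obtain $(g_i^\pm,Q_i^\pm)$. Let $Z$ have columns $z_i$, and let $Y$ have columns $(g_i^+-g_i^-)/2$. With $Z^\dagger$ the pseudoinverse, define

$$
X_j=YZ^\dagger,\qquad \bar Q_j=\tfrac12\sum_iP_j(Q_i^++Q_i^-)P_j .
$$

Let $V_{j+1}\subset V_j$ be spanned by the top $\lfloor k_j/2\rfloor$ eigenvectors of $\bar Q_j$ on $V_j$. Thus $V_J=\{0\}$.

#### 3.1.3 Symmetric Completion

Put $\Pi_j=P_j-P_{j+1}$ and $W_j=P_{j+1}+\Pi_j/2$. The Hessian estimate is

$$
\hat H=\sum_{j<J}\big(\Pi_jX_jW_j+W_jX_j^\top\Pi_j\big). \tag{2}
$$

We use it in a conventional inexact second-order loop, in the style of [14].

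> **Algorithm 1: Disagreement probing.** Start at $x=x_0$ and repeat at most $K$ times.
>
> 1. Query $x$ to obtain $g$. Compute $\hat H$ by (2), with failure probability $\delta/K$.
> 2. If $\lambda_{\min}(\hat H)\le-\gamma/2$, take a unit bottom eigenvector $u$ with $\langle g,u\rangle\le0$. Set $x\leftarrow x+\gamma u/(2\rho)$.
> 3. Otherwise, let $p$ minimize $\langle g,p\rangle+\frac12p^\top(\hat H+2\gamma I)p$ over $\|p\|\le\epsilon/(4\gamma)$. Set $x\leftarrow x+p$. If $\|p\|<\epsilon/(4\gamma)$, return $x$.

### 3.2 Three Working Modes

In each mode the server receives vectors $g_1,\dots,g_n$ at the queried point. The stated conditions are required at every query. The replies need not be continuous in $x$.

#### 3.2.1 Unknown Mixture (Hybrid Mode)

Here $\nabla F(x)=\sum_iw_ig_i$ for unknown probability weights $w$, which may depend on $x$. The server uses positive probability weights $p$ and forms $g=\sum_ip_ig_i$. Assume

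$$
\sum_i\frac{(w_i-p_i)^2}{p_i}\le\chi^2,\qquad \sum_ip_i\|g_i-g\|^2\le\zeta^2 .
$$

The certificate is $Q=\chi^2\sum_ip_i(g_i-g)(g_i-g)^\top$.

The simplest case has a CL gradient and an FL gradient, with the true gradient anywhere on the segment between them. Equal weights then give $\chi=1$ and $Q=\frac14(g_{\rm CL}-g_{\rm FL})(g_{\rm CL}-g_{\rm FL})^\top$.

#### 3.2.2 Faulty Minority (FL Mode)

Here $1\le f\le n/3$. An unknown set $\mathcal H$ of $h$ honest clients satisfies

$$
\frac1h\sum_{i\in\mathcal H}g_i=\nabla F(x),\qquad \frac1h\sum_{i\in\mathcal H}\|g_i-\nabla F(x)\|^2\le\zeta^2. \tag{3}
$$

The other replies are arbitrary. Let $a$ be the coordinatewise median of all replies, and set $A^2=5\zeta^2$. Write $e_i=g_i-a$ and $\hat e_i=e_i/\|e_i\|$, with $\hat e_i=0$ if $e_i=0$. Let $S$ index the $h$ replies nearest to $a$. The server forms

$$
g=\frac1h\sum_{i\in S}g_i,\qquad
Q=\frac2{h^2}\Big(f\sum_{i\in S}e_ie_i^\top+hA^2\sum_{i\notin S}\hat e_i\hat e_i^\top\Big). \tag{4}
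$$

Rejected replies do not enter $g$, but their directions are kept in $Q$.

#### 3.2.3 Trusted Cloud (Anchored Mode)

Here (3) holds with any $1\le f<n$, so most clients may be faulty. The server also has a cloud gradient with $\|g_{\rm CL}-\nabla F(x)\|\le B_c$. It uses (4) with $a=g_{\rm CL}$ and $A^2=\zeta^2+B_c^2$.

**Lemma 1 (Disagreement certifies the error).** The three constructions satisfy (1) with, respectively,

$$
B=\chi\zeta,\qquad B=\sqrt{30\alpha}\,\zeta,\qquad B=2\sqrt{(f/h)(\zeta^2+B_c^2)}.
$$

### 3.3 Theoretical Guarantees

#### 3.3.1 Common Assumptions

**Assumption 1 (Objective).** The function $F$ has a $\rho$-Lipschitz Hessian, and $F(x_0)-\inf F\le\Delta$.

Assumption 1 is in force throughout. We compare two kinds of access.

**Assumption 2 (Certified bias).** Every query returns a pair $(g,Q)$ satisfying (1).

**Assumption 3 (Blind bias).** Every query returns only a vector $g$ with $\|g-\nabla F(x)\|\le B$.

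The algorithm knows the numerical bounds in the assumptions. Replies may be chosen by an adversary who knows $F$, the algorithm, and all past and current queries. The adversary does not know future random choices.

#### 3.3.2 Convergence under Certified Bias

**Theorem 2 (Hessian recovery).** Under Assumption 2, the estimate (2) uses $J$ rounds and $O(d+J\log(4J/\delta))$ queries. With probability at least $1-\delta$,

$$
\|\hat H-\nabla^2F(x)\|\le C\sqrt{\rho BJ}.
$$

At a level of dimension $k$, each direction receives a displacement of about $r/\sqrt k$. Outside the worse half of the subspace, the certified error per direction is $O(B/\sqrt k)$. Concentration on the sphere bounds the Taylor remainder per direction by $O(\rho r^2/\sqrt k)$. The dimension therefore cancels at every level.

**Theorem 3 (Saddle escape near the floor).** Under Assumption 2, let

$$
\epsilon\ge32B,\qquad \gamma^2\ge\max\{\rho\epsilon,\ C\rho BJ\}.
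$$

With probability at least $1-\delta$, Algorithm 1 returns an $(\epsilon,\gamma)$-point within $K$ iterations.

In FL mode, the output can thus be made to satisfy

$$
\|\nabla F\|=O(\sqrt\alpha\,\zeta),\qquad
\lambda_{\min}(\nabla^2F)\ge-O\Big(\sqrt{\rho\sqrt\alpha\,\zeta\log(2d)}\Big).
$$

**Remark 1 (Uncertified errors).** Sampling noise or local-step drift may add an error of norm $b_0$ that the disagreement does not certify. The matrix $2Q+2b_0^2I$ is then a valid certificate. The guarantees keep their order when $b_0\le B/\sqrt d$.

#### 3.3.3 The Bias Floor

The next bound adapts the indistinguishability arguments of [2], [8] to our models.

**Theorem 4 (Floor).** Let $b=B$ under Assumption 2, or let $b=\zeta\sqrt{\alpha/2}$ in FL mode with $f$ even. Suppose $\Delta\ge2b^{3/2}/\sqrt\rho$. With any number of queries, no algorithm guarantees $\|\nabla F\|<b/2$ with probability above $2/3$. The same holds for the guarantee $\lambda_{\min}(\nabla^2F)>-\sqrt{\rho b}/2$.

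#### 3.3.4 The Cost of Blind Bias

**Theorem 5 (Matching exponents).** Under Assumption 3, put $\Gamma=d\rho^2B^2/\gamma^4$.

(a) Suppose $\gamma^2\ge\rho\max\{\epsilon,B\}$ and $\Delta\ge C\gamma^3/\rho^2$. Every randomized algorithm with $q$ queries has an instance on which it finds an $(\epsilon,\gamma)$-point with probability at most

$$
2(q+1)e^{-c\Gamma}.
$$

The replies can be the exact gradients of a fixed proxy function, with both the proxy and $F$ having $C\gamma$-Lipschitz gradients.

(b) Suppose $\epsilon\ge32B$ and $\gamma^2\ge\rho\max\{\epsilon,CB\}$. Then an $(\epsilon,\gamma)$-point can be found with probability at least $1-\delta$ using

$$
O\big(Kd\,(d+\log(K/\delta))\,e^{C\Gamma}\big)
$$

queries. This part makes no claim about running time.

The instance in (a) meets the smoothness, bounded-bias and Hessian assumptions of the escape theorem in [1]. Added noise that is independent of the instance cannot help, since a randomized algorithm could generate it itself.

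#### 3.3.5 Separation between Disagreement and Aggregation

Call an aggregation rule *consistent* if it returns the common value whenever $n-f$ of its inputs agree. Every $(f,\kappa)$-robust rule in the sense of [9] is consistent. Examples are the coordinatewise median, trimmed mean, geometric median and Krum.

**Corollary 6 (Exponential separation).** In each setting below, take $B$ from Lemma 1. Put $\epsilon=C_1BJ$, $\gamma=\sqrt{\rho\epsilon}$ and $\Delta=C_2\gamma^3/\rho^2$, for suitable absolute constants $C_1,C_2$. Algorithm 1 finds an $(\epsilon,\gamma)$-point with probability at least $3/4$ using $O(d)$ queries. In the worst case, the same guarantee needs at least $\frac38e^{cd/J^2}-1$ queries from an algorithm that sees only:

(a) a mixture with any one fixed weight, in two-source hybrid mode with $\|g_{\rm CL}-g_{\rm FL}\|\le2B$;

(b) the output of a consistent rule, in FL mode;

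(c) the cloud gradient, in anchored mode with $n=3h$ and $B_c=\zeta$.

In setting (c), an algorithm that sees only the clients cannot give this guarantee with any number of queries.

Part (c) gives a rigorous form of the cooperation between cloud and clients envisaged in [1]. The cloud tells the server which replies are plausible. The clients tell it in which directions the cloud may be wrong.

#### 3.3.6 Accelerated Escape via Disagreement Noise

For smooth clients, the Hessian need not be reconstructed. Fix $x$, let $\|\nabla^2F\|\le L$, and put $\eta=1/(2L)$ and $\beta=\gamma/100$. Start with five independent vectors $u_0^1,\dots,u_0^5\sim\mathcal N(0,I)$.

At step $t$, apply the FL-mode construction to the clients' Hessian–vector products with $u_t^i$, replacing $\zeta$ by $2\sqrt{\rho\zeta}\,\|u_t^i\|$. Call the result $(w_t^i,Q_t^i)$. Stop if some nonzero $u_t^i$ satisfies $\langle u_t^i,w_t^i\rangle\le-\frac\gamma2\|u_t^i\|^2$. Otherwise, update with independent noises:

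$$
u_{t+1}^i=u_t^i-\eta w_t^i+\xi_t^i,\qquad
\xi_t^i\sim\mathcal N\Big(0,\ \frac\eta\beta\sum_{l=1}^5Q_t^l\Big). \tag{5}
$$

**Theorem 7 (Smooth clients).** In FL mode, suppose that each honest client holds a fixed function with $\rho$-Lipschitz Hessian and answers gradient and Hessian–vector queries exactly. Let $\epsilon\ge C\sqrt\alpha\,\zeta$ and $\gamma=\sqrt{\rho\epsilon}\le L$, where $\|\nabla^2F\|\le L$ everywhere. Gradient descent combined with (5) finds an $(\epsilon,\gamma)$-point with probability at least $1-\delta$ in

$$
O\Big(\Big(\frac{\Delta L}{\epsilon^2}+\frac L\gamma\Big)\log\frac{2dK}\delta\Big)
$$

rounds. Each client sends at most five vectors per round.

The condition on $\epsilon$ matches the first-order floor [8] up to a constant.

### 3.4 Complexity Analysis for $\epsilon$-Stationarity

Take the customary tolerance $\gamma=\sqrt{\rho\epsilon}$, with $\epsilon\ge CBJ$. Then $K=O(1+\Delta\sqrt\rho\,\epsilon^{-3/2})$. Algorithm 1 uses at most $KJ$ rounds and $O(K(d+J\log(4JK/\delta)))$ queries. Its remaining work is least squares, eigendecomposition and a convex quadratic problem on a ball, all of polynomial cost. Up to logarithms, a client's communication per iteration is that of sending one Hessian.

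Under blind bias, suppose that $K$ and the query budget are polynomial in $d$. By Theorem 5, the best attainable curvature tolerance is then of order $\sqrt{\rho B}\,(d/\log d)^{1/4}$.

### 3.5 Comparison among Access Modes

**Table 2. Curvature tolerance at gradient norm $O(B)$, under the conditions of the cited results.**

| Access | Tolerance $\gamma$ | Source |
|---|---|---|
| Blind, constant $\rho$ and $L$ | $\tilde O(B^{2/5}d^{1/5})$ | [2] |
| Blind, polynomially many queries | $\Theta(\sqrt{\rho B}\,(d/\log d)^{1/4})$ | Theorem 5 |
| Certified, polynomial time | $O(\sqrt{\rho B\log d})$ | Theorem 3 |
| Certified, unlimited queries | $\Omega(\sqrt{\rho B})$ | Theorem 4 |
| FL mode, smooth clients | $O(\sqrt{\rho B})$ | Theorem 7 |

## 4 Conclusion

Biased sources can cooperate to escape saddles, provided the server keeps their disagreement.

1. With only a biased aggregate, approaching the curvature floor takes exponentially many queries in the worst case.
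2. With certified errors, polynomial time suffices to come within $\sqrt{\log d}$ of that floor.
3. Bounded gradient heterogeneity yields the certificates in all three modes considered.

Two questions remain open. We do not know whether the factor $\sqrt{\log d}$ is necessary for efficient algorithms under Assumption 2. We also do not know whether $o(d)$ queries per iteration can suffice without smooth clients.

## Appendix A: Proof of Lemma 1

In hybrid mode, $g-\nabla F=\sum_i(p_i-w_i)(g_i-g)$. By Cauchy–Schwarz, $\langle v,g-\nabla F\rangle^2\le v^\top Qv$ for every $v$. Also $\operatorname{tr}Q\le\chi^2\zeta^2$.

For the other modes, put $\mu=\nabla F(x)$. We first show that

$$
\sum_{i\in S}\|e_i\|^2\le\sum_{i\in\mathcal H}\|e_i\|^2\le hA^2. \tag{6}
$$

The first inequality follows from the choice of $S$. By (3), the middle term is at most $h(\zeta^2+\|a-\mu\|^2)$. This proves (6) in anchored mode.

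In FL mode, in each coordinate at least $n/2-f$ honest replies lie at least as far from $\mu$ as the median does. Summing over coordinates gives $\|a-\mu\|^2\le h\zeta^2/(n/2-f)\le4\zeta^2$. So (6) holds again.

Since $|S|=|\mathcal H|$,

$$
h(g-\mu)=\sum_{i\in S\setminus\mathcal H}e_i-\sum_{i\in\mathcal H\setminus S}\|e_i\|\hat e_i .
$$

For any $v$, Cauchy–Schwarz and (6) bound the squared inner products of $v$ with the two sums by

$$
f\sum_{i\in S}\langle v,e_i\rangle^2\qquad\text{and}\qquad hA^2\sum_{i\notin S}\langle v,\hat e_i\rangle^2 .
$$

Hence $\langle v,g-\mu\rangle^2\le v^\top Qv$. By (6), $\operatorname{tr}Q\le4fA^2/h$. In FL mode this is at most $30\alpha\zeta^2$, because $h\ge2n/3$. ∎

## Appendix B: Proof of Theorem 2

We use two standard facts [15, Theorems 5.1.4 and 4.6.1].

- **(F1)** Let $z$ be uniform on the sphere of radius $r$ in $\mathbb R^k$, and let $\phi$ be $\Lambda$-Lipschitz. Then $\phi(z)-\mathbb E\phi(z)$ has sub-Gaussian norm at most $C\Lambda r/\sqrt k$.
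- **(F2)** Let a $k\times N$ matrix have independent, centered, isotropic columns of sub-Gaussian norm $O(1)$. Its $k$-th singular value is at least $\sqrt N-C(\sqrt k+t)$ with probability at least $1-2e^{-t^2}$.

Write $H=\nabla^2F(x)$ and

$$
R(z)=\tfrac12\big(\nabla F(x+z)-\nabla F(x-z)\big)-Hz .
$$

The map $R$ is odd, and Assumption 1 gives

$$
\|DR(z)\|\le\rho\|z\|,\qquad \|R(z)\|\le\rho\|z\|^2/2. \tag{7}
$$

**Step 1: the design.** Condition on the history before level $j$. Write $k=k_j$, $N=N_j$ and $t^2=\log(4J/\delta)$. Let $\mathsf R$ have columns $R(z_i)$. We claim that, with probability at least $1-\delta/J$, the matrix $Z$ has range $V_j$ and

$$
\|Z^\dagger\|\le\frac2r\sqrt{\frac kN},\qquad \|P_j\mathsf R\|\le C\rho r^2\sqrt{\frac Nk}. \tag{8}
$$

The vectors $\sqrt k\,z_i/r$ are isotropic in $V_j$ and sub-Gaussian by (F1). The assertions about $Z$ follow from (F2) and the choice of $N$.

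For a unit vector $a\in V_j$, the function $\langle a,R(z)\rangle$ is odd and $\rho r$-Lipschitz on the ball of radius $r$. By (F1), it is centered with sub-Gaussian norm at most $C\rho r^2/\sqrt k$. By independence, the same bound holds, up to a constant, for $a^\top\mathsf Rw$ with any unit $w\in\mathbb R^N$.

Take $1/4$-nets for $a$ and $w$. There are at most $9^{k+N}$ pairs, and $\|P_j\mathsf R\|$ is at most twice the maximum over them. A union bound gives

$$
\|P_j\mathsf R\|\le C\rho r^2(\sqrt{k+N}+t)/\sqrt k
$$

except with probability $2e^{-t^2}$. This proves the claim. The event (8) does not depend on the replies at this level.

**Step 2: the adversarial error.** Write $Y=HZ+\mathsf R+\mathsf B$. By (1), the columns of $\mathsf B$ satisfy $b_ib_i^\top\preceq(Q_i^++Q_i^-)/2$. Hence $P_j\mathsf B\mathsf B^\top P_j\preceq\bar Q_j$, and $\operatorname{tr}\bar Q_j\le NB^2$. The projector $\Pi_j$ removes the top $\lfloor k/2\rfloor$ eigenvectors, so

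$$
\|\Pi_j\mathsf B\|^2\le\frac{NB^2}{\lfloor k/2\rfloor+1}\le\frac{2NB^2}k .
$$

On the event (8) we have $ZZ^\dagger=P_j$. Therefore

$$
\|\Pi_j(X_j-H)P_j\|=\|\Pi_j(\mathsf R+\mathsf B)Z^\dagger\|
\le C\Big(\rho r+\frac Br\Big)=2C\sqrt{\rho B}. \tag{9}
$$

**Step 3: assembly.** With probability at least $1-\delta$, (9) holds at every level. Since $\sum_j\Pi_j=I$ and $P_{j+1}=\sum_{i>j}\Pi_i$,

$$
H=\sum_j(\Pi_jHW_j+W_jH\Pi_j).
$$

As $H$ is symmetric, $\hat H-H=E+E^\top$ with $E=\sum_j\Pi_j(X_j-H)P_jW_j$. The summands of $E$ have mutually orthogonal ranges, and $\|W_j\|\le1$. So $\|E\|^2\le CJ\rho B$.

Finally, $\sum_jk_j\le2d$ gives the query count. ∎

## Appendix C: Proof of Theorem 3

By Theorem 2 and a union bound, with probability at least $1-\delta$ every iteration satisfies

$$
\|g-\nabla F(x)\|\le\epsilon/32,\qquad \|\hat H-\nabla^2F(x)\|\le\gamma/16. \tag{10}
$$

The rest of the proof uses only (10) and $\rho\epsilon\le\gamma^2$.

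**Curvature step.** Here $u^\top\nabla^2F(x)u\le-7\gamma/16$. With $t=\gamma/(2\rho)$, we have $\epsilon/32\le\gamma t/16$. Taylor's theorem gives

$$
F(x+tu)-F(x)\le\Big(\frac1{16}-\frac7{32}+\frac1{12}\Big)\gamma t^2
=-\frac{7\gamma^3}{384\rho^2}\le-\frac{\epsilon^2}{55\gamma}. \tag{11}
$$

**Model step.** Put $t=\epsilon/(4\gamma)$, so that $\rho t\le\gamma/4$. The minimizer satisfies $g+(\hat H+(2\gamma+\nu)I)p=0$ for some $\nu\ge0$, with $\nu=0$ if $\|p\|<t$.

If $\|p\|=t$, then

$$
\langle g,p\rangle+\tfrac12p^\top\hat Hp=-\tfrac12p^\top\hat Hp-(2\gamma+\nu)t^2\le-\tfrac74\gamma t^2 .
$$

The gradient error, Hessian error and cubic remainder add at most $(\frac18+\frac1{32}+\frac1{24})\gamma t^2$. So $F$ decreases by at least $\gamma t^2=\epsilon^2/(16\gamma)$.

If $\|p\|<t$, then

$$
\|\nabla F(x+p)\|\le\frac\epsilon{32}+\frac{\gamma t}{16}+2\gamma t+\frac{\rho t^2}2<\epsilon .
$$

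Also $\lambda_{\min}(\nabla^2F(x+p))\ge-\gamma/2-\gamma/16-\gamma/4>-\gamma$. The output is therefore correct.

Every other iteration decreases $F$ by at least $\epsilon^2/(55\gamma)$. There can be at most $K-1$ of them. ∎

## Appendix D: Proof of Theorem 4

Put $\omega=\sqrt{\rho/b}$ and

$$
F_j(x)=\frac b\omega\cos\Big(\omega x_1+\frac{2\pi j}3\Big),\qquad j=0,1,2. \tag{12}
$$

These functions satisfy Assumption 1. Among three angles spaced by $2\pi/3$, one has sine at least $1/2$ and one has cosine at least $1/2$. So at every point some $F_j$ has gradient norm at least $b/2$, and some $F_j$ has curvature at most $-\sqrt{\rho b}/2$. It suffices to give replies that are valid for all three objectives.

Under Assumption 2, return $g=0$ and $Q=\operatorname{diag}(b^2,0,\dots,0)$.

In FL mode, take three disjoint groups of $f/2$ clients. Group $j$ reports $(2h/f)\nabla F_j$, and all remaining clients report zero. When the objective is $F_j$, the other two groups are the faulty ones. The honest mean is $\nabla F_j$, and the honest variance is at most $2hb^2/f\le\zeta^2$. ∎

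## Appendix E: Proof of Theorem 5

### E.1 Lower Bound

Take $x_0=0$. For a unit vector $v$, write $y=\langle v,x\rangle$ and $G=e^{-\|x\|^2/2}$. Define

$$
F_v(x)=\tfrac12\|x\|^2-y^2G .
$$

Then $F_v(0)=0$ and $F_v\ge-1$. Its second and third derivatives have norms bounded by an absolute constant.

**Points that miss $v$ are not solutions.** Suppose $|y|\le\|x\|/4$. Since $\nabla F_v=(1+y^2G)x-2yGv$, we have $\|\nabla F_v\|\ge\|x\|/2$. If $\|\nabla F_v\|\le1/4$, then $\|x\|\le1/2$ and $|y|\le1/8$. In that case

$$
v^\top\nabla^2F_v\,v=1-(2-5y^2+y^4)G<-\tfrac12. \tag{13}
$$

**The proxy.** Fix a smooth compactly supported $\phi$ with $\phi(s)=s^2$ on $[-1,1]$. For $0<u\le1/4$, let

$$
D_v(x)=u^2(1+\|x\|^2)\,G\;\phi\Big(\frac{y}{u\sqrt{1+\|x\|^2}}\Big).
$$

The functions $(1+\|x\|^2)G$ and $y/\sqrt{1+\|x\|^2}$, together with their first two derivatives, are bounded by absolute constants. Hence $\|\nabla D_v\|\le C_0u$ and $\|\nabla^2D_v\|\le C_0$. Choose the absolute constant $C_0\ge1$ to bound the third derivative of $F_v$ as well.

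Near every point with $|y|\le u\|x\|$, we have $D_v=y^2G$. There the proxy $F_v+D_v$ equals $\frac12\|x\|^2$ and does not depend on $v$.

**Hiding.** Fix the algorithm's random choices and run it on the gradient of $\frac12\|x\|^2$. This gives $q$ queries and one output. For uniformly random $v$, the spherical cap bound gives

$$
\Pr\big(|\langle v,x\rangle|>u\|x\|\big)\le2e^{-du^2/2}
$$

for each of these points. Outside an event of probability $2(q+1)e^{-du^2/2}$, the run on $\nabla(F_v+D_v)$ is identical. Its output then has gradient norm above $1/4$ or satisfies (13). Averaging over the random choices yields a fixed $v$ with the same bound.

**Scaling.** Put $\ell=2C_0\gamma/\rho$, and replace each function $\Phi(x)$ by $2\gamma\ell^2\Phi(x/\ell)$. Hessians are multiplied by $2\gamma$, and gradients by $4C_0\gamma^2/\rho\ge4\epsilon$. The output above is therefore not an $(\epsilon,\gamma)$-point.

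The scaled objective has a $\rho$-Lipschitz Hessian and initial gap at most $8C_0^2\gamma^3/\rho^2$. The choice $u=\rho B/(4C_0^2\gamma^2)\le1/4$ makes the bias at most $B$. This proves (a).

### E.2 Upper Bound

By Appendix C, it suffices to estimate $H=\nabla^2F(x)$ within $\gamma/16$, with failure probability $\delta/K$.

Fix $r>0$ and $k\in[1,d]$. Let $z\sim\mathcal N(0,r^2I/d)$ and $s=r\sqrt{k/d}$. Half the difference of the replies at $x\pm z$ is $Y=Hz+R(z)+b$, where $\|b\|\le B$. For a unit vector $u$, define

$$
\omega_u(z)=\exp\big(ds\langle u,z\rangle/r^2-k/2\big).
$$

Completing the square gives, for any $\psi$ of polynomial growth,

$$
\mathbb E[\omega_u\psi(z)]=\mathbb E\psi(z+su),\qquad
\mathbb E[\omega_u^2\psi(z)]=e^k\,\mathbb E\psi(z+2su). \tag{14}
$$

Since $\mathbb ER(z)=0$, (7) implies $\|\mathbb ER(z+su)\|\le\rho s(r+s)\le2\rho rs$.

Write $\hat{\mathbb E}$ for the average over a group of $N=\lceil Cde^k\rceil$ independent samples. Call the group *good for $u$* if

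$$
\hat{\mathbb E}\,\omega_u\le2,\qquad
\|\hat{\mathbb E}[\omega_uz]-su\|\le s/4,\qquad
\|\hat{\mathbb E}[\omega_uR]\|\le3\rho rs .
$$

By (7) and (14), the three averages have mean squared deviations at most $e^k/N$, $5r^2e^k/N$ and $C\rho^2r^4e^k/N$. As $s^2\ge r^2/d$, Chebyshev's inequality shows that a group is good with probability at least $0.9$.

Take a $1/4$-net of at most $9^d$ unit vectors, and draw $\lceil C(d+\log(K/\delta))\rceil$ groups. By Hoeffding's inequality, with probability at least $1-\delta/K$, a strict majority of groups is good for each $u$ in the net.

Choose any symmetric $X$ such that, for each $u$ in the net, a strict majority of groups satisfies

$$
\|\hat{\mathbb E}[\omega_u(Y-Xz)]\|\le\tau:=3\rho rs+2B .
$$

The matrix $H$ qualifies, so such an $X$ exists. For each $u$, the two majorities share a group, in which $\|(X-H)\hat{\mathbb E}[\omega_uz]\|\le2\tau$. Thus

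$$
\|(X-H)u\|\le2\tau/s+\|X-H\|/4 .
$$

Passing from the net to the sphere gives

$$
\|X-H\|\le\frac{4\tau}s=12\rho r+\frac{8B}r\sqrt{\frac dk}.
$$

Take $r=\gamma/(400\rho)$ and $k=\max\{1,C\Gamma\}$. The hypothesis ensures $k\le d$, and the error is at most $\gamma/16$. Counting the samples over $K$ iterations proves (b). ∎

## Appendix F: Proof of Corollary 6

Here $K=O(1)$, so Theorems 2 and 3 give the $O(d)$ bound. For the lower bounds, we use the scaled functions $F=F_v$ and $D=D_v$ of Appendix E.1, built so that $\|\nabla D\|\le b$. In each case $b=\Theta(B)$, and the restricted algorithm sees only $\nabla(F+D)$. Theorem 5(a) then applies with $\Gamma=\Theta(d/J^2)$.

(a) Take $b=B$, and let $m\ge1/2$ be the larger mixing weight. That source reports $\nabla(F+D/m)$, and the other reports $\nabla F$.

(b) Take $b=\sqrt\alpha\,\zeta$. Give $f$ honest clients the function $F-\frac{h-f}fD$. All other clients, honest or faulty, report $\nabla(F+D)$. The honest mean is $\nabla F$, and the honest variance is $\frac{h-f}f\|\nabla D\|^2\le\zeta^2$. Since $n-f$ replies agree, a consistent rule returns $\nabla(F+D)$.

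(c) Take $b=B_c=B/4$. The cloud reports $\nabla(F+D)$, and the honest clients report $\nabla F$.

For the last assertion, use (12) with $b=5\epsilon$, which is admissible when $C_2$ is large. Three groups of $h$ clients report $\nabla F_0$, $\nabla F_1$ and $\nabla F_2$. Any group could be the honest one, and every output has gradient norm above $\epsilon$ for at least one of the three objectives. ∎

## Appendix G: Proof of Theorem 7

**Certificates for products.** Let $\phi_i$ be the difference between honest client $i$'s function and $F$. Its Hessian is $2\rho$-Lipschitz. For a unit vector $u$,

$$
\Big\|\nabla^2\phi_i(x)u-\frac{\nabla\phi_i(x+ru)-\nabla\phi_i(x-ru)}{2r}\Big\|\le\rho r .
$$

By (3), the root mean square of $\|\nabla^2\phi_i(x)u\|$ over honest clients is at most $\zeta/r+\rho r$. The best $r$ gives $2\sqrt{\rho\zeta}$. By Lemma 1, $Q_t^i$ certifies the error of $w_t^i$, and

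$$
\operatorname{tr}Q_t^i\le120\alpha\rho\zeta\|u_t^i\|^2\le\beta^2\|u_t^i\|^2 .
$$

A vector that triggers the stopping test therefore has Rayleigh quotient at most $-\gamma/2+\beta\le-7\gamma/16$.

Now suppose $H=\nabla^2F(x)$ has smallest eigenvalue $-\lambda\le-\gamma$, with unit eigenvector $v$. We show that the test is triggered quickly. Let $U_t$ have columns $u_t^i$, and put $M_t=U_t^\top v\in\mathbb R^5$ and $\tau=\eta\beta$. Let $\mathbb E_t$ condition on everything before the noise in (5) is drawn.

**An inverse moment.** For $\xi\sim\mathcal N(0,I_5)$ and $(m,s)\ne0$,

$$
\mathbb E\|m+s\xi\|^{-2}\le\frac1{\|m\|^2+s^2}. \tag{15}
$$

This inequality is familiar from James–Stein estimation; we include a proof. The case $s=0$ is trivial, so scale to $s=1$. The noncentral chi-square law is a Poisson mixture, so the left side equals $\varphi=\mathbb E(3+2P)^{-1}$ with $P\sim\mathrm{Poisson}(\|m\|^2/2)$. Then $\|m\|^2\varphi=\mathbb E[2P/(1+2P)]\le1-\varphi$, which is (15).

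**Growth along $v$.** Put $s^2=(\eta/\beta)\sum_iv^\top Q_t^iv$. Then $M_{t+1}=m+s\xi$, where the certificates give $\|m-(1+\eta\lambda)M_t\|^2\le\tau s^2$. Consequently,

$$
(1+\eta\lambda)^2\|M_t\|^2\le(\|m\|+\sqrt\tau s)^2\le(1+\tau)(\|m\|^2+s^2).
$$

By induction $M_t\neq0$ almost surely, and (15) gives

$$
\mathbb E_t\|M_{t+1}\|^{-2}\le\frac{1+\tau}{(1+\eta\lambda)^2}\,\|M_t\|^{-2}. \tag{16}
$$

**Growth of the norm.** If the test is not triggered, every column $u$ satisfies $u^\top Hu\ge-(\gamma/2+\beta)\|u\|^2$. Since $0\preceq I-\eta H\preceq(1+\eta\lambda)I$,

$$
\|(I-\eta H)u\|^2\le\omega\|u\|^2,\qquad \omega=(1+\eta\lambda)(1+\eta\gamma/2+\tau).
$$

Adding the reply errors and the noise gives

$$
\mathbb E_t\|U_{t+1}\|_F^2\le\big((\sqrt\omega+\tau)^2+5\tau\big)\|U_t\|_F^2\le\omega(1+8\tau)\|U_t\|_F^2. \tag{17}
$$

**Stopping time.** The ratio $\Psi_t=\|U_t\|_F/\|M_t\|$ is at least $1$. By Cauchy–Schwarz, $\mathbb E\Psi_0\le\sqrt{5d/3}$. Since $\eta\gamma\le1/2$, we have $\log(1+\eta\lambda)\ge3\eta\gamma/4$. Before stopping, (16), (17) and Cauchy–Schwarz give

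$$
\mathbb E_t\Psi_{t+1}\le\exp\Big(\tfrac12\big(10\tau-\tfrac14\eta\gamma\big)\Big)\Psi_t\le e^{-\gamma/(27L)}\Psi_t .
$$

The probability of not stopping within $T$ steps is thus at most $2\sqrt d\,e^{-\gamma T/(27L)}$. Choose $T=O((L/\gamma)\log(2dK/\delta))$ to make it at most $\delta/K$.

**Outer loop.** The aggregate gradient $g$ has error at most $\epsilon/32$. If $\|g\|>\epsilon/2$, take the step $-g/L$, which decreases $F$ by at least $7\epsilon^2/(64L)$. Otherwise, run (5) for at most $T$ steps. If the test is triggered, take the curvature step (11) along the normalized triggering vector, with its sign chosen as in Algorithm 1. If it is not triggered, return $x$.

There are $O(\Delta L/\epsilon^2)$ gradient steps and at most $K$ runs of (5). A union bound proves correctness. Since $KL/\gamma=O(L/\gamma+\Delta L/\epsilon^2)$, the round count follows. ∎
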